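# Noise rejection in the adaptive Polyak heavy-ball method

Claude

*Autonomous unpublished manuscript*

**Abstract**
The adaptive heavy-ball (AHB) method of Saab et al. (2022) computes its step-size and momentum from the last two iterates and gradients, using one hyper-parameter $\gamma\ge1$. Gradient noise inflates its curvature estimate and shortens its steps, which suggests that the method anneals itself. We ask whether this mechanism actually finds the minimizer under independent Gaussian noise. In dimension three and higher it fails for every $\gamma$, with or without decaying safeguards, because the iterates freeze at a non-stationary point. In dimension one, with a constant cap on the step-size, it succeeds for exactly one value $\gamma_c\in(1.08,1.125)$. This value is the same for all smooth strongly convex objectives and all noise levels. At $\gamma_c$ the last iterate converges in probability with error $k^{-1/4+o(1)}$, although almost every trajectory fails to converge. For Gaussian noise and strongly convex objectives, the same analysis settles the boundary case left open by Plakhov and Cruz (2005) for multiplicative step-size adaptation.

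**Keywords** Polyak heavy-ball · Stochastic approximation · Adaptive step-size · Null recurrence

## 1 Introduction

Under persistent noise, stochastic gradient methods need decreasing step-sizes. The usual remedy is a schedule that depends on the iteration number (Robbins & Monro, 1951). A time-invariant rule that shortens its own steps when noise dominates would remove this design choice.

The heavy-ball (HB) method (Polyak, 1964) minimizes $F$ through

$$x_{k+1}=x_k-\alpha_k\nabla F(x_k)+\beta_k(x_k-x_{k-1}).\tag{1}$$

Saab et al. (2022) choose $\alpha_k$ and $\beta_k$ by inserting secant estimates of the extreme curvatures into Polyak's formulas. They report that the resulting AHB method rejects gradient noise. Their explanation is that noise enlarges the estimated Lipschitz constant and so drives $\alpha_k$ to zero. A step-size can, however, vanish too quickly. This paper studies when it vanishes at the right speed.

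### 1.1 Related work

#### 1.1.1 Convergence of HB and AHB

With Polyak's parameters, HB can cycle on a smooth strongly convex function (Lessard et al., 2016), and no constant parameters accelerate it on that class (Goujaud et al., 2025). Saab et al. (2022) prove linear convergence of noiseless AHB for sufficiently large $\gamma$. They also prove an almost sure stationarity result for a safeguarded version, SAHB. That result assumes that the difference of consecutive stochastic gradients is bounded by a constant times the step.

#### 1.1.2 Secant step-sizes with noisy gradients

Stochastic secant methods commonly evaluate both gradients on the same sample, so that additive noise cancels. Examples are Schraudolph et al. (2007), Malitsky and Mishchenko (2020) and Aujol et al. (2025). AHB keeps the noise in the secant, so these analyses do not apply to it.

#### 1.1.3 Step-sizes driven by the noise

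Kesten (1958) advances along a prescribed schedule whenever consecutive observations change sign. The work closest to ours is Plakhov and Cruz (2005). They multiply a capped scalar step-size by one factor when consecutive observations agree in sign, and by another when they disagree. For symmetric continuous noise they prove almost sure convergence, possibly to a wrong point, when the product of the factors is below one. They prove almost sure non-convergence when it is above one. Their Remark 3 leaves the case of product one open, and we know of no later treatment.

Our positive result rests on long visits to the neighborhood of the minimizer. This resembles the trapping mechanism of subrecoil laser cooling (Bardou et al., 2002). The proofs use Poisson equations (Benveniste et al., 1990), splitting (Nummelin, 1978), and a renewal estimate in the spirit of Garsia and Lamperti (1962).

### 1.2 Contributions

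We ask for which $\gamma$ the noise alone anneals AHB to the minimizer, and how fast. Our contributions are as follows:

- In dimension $d\ge3$, AHB and SAHB fail for every $\gamma\ge1$. The same holds for $d=2$ and $\gamma\ge2$.
- In dimension one, AHB with a constant cap converges in probability at exactly one universal value $\gamma_c$.
- At $\gamma_c$, the error exponent of the last iterate is exactly $1/4$.
- The rule of Plakhov and Cruz obeys the same law in its boundary case.

## 2 Adaptive HB with noisy gradients

Let $g_k=\nabla F(x_k)+\xi_k$ for $k\ge-1$, and write $s_k=x_k-x_{k-1}$ and $h_k=g_k-g_{k-1}$. The method computes

$$\hat L_k=\gamma\frac{\|h_k\|}{\|s_k\|},\qquad \hat\mu_k=\frac{\|h_k-\hat L_ks_k\|}{\|s_k\|},\tag{2}$$

$$\alpha_k=\frac4{(\sqrt{\hat L_k}+\sqrt{\hat\mu_k})^2},\qquad \beta_k=\left(\frac{\sqrt{\hat L_k}-\sqrt{\hat\mu_k}}{\sqrt{\hat L_k}+\sqrt{\hat\mu_k}}\right)^2.\tag{3}$$

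Given $x_0$, $s_0\ne0$, $C\in(0,\infty]$ and $\nu\ge0$, the update is

$$s_{k+1}=-\hat\alpha_kg_k+\hat\beta_ks_k,\qquad \hat\alpha_k=\min\Big\{\alpha_k,\frac C{(k+1)^\nu}\Big\},\quad \hat\beta_k=\min\Big\{\beta_k,\frac1{(k+2)^\nu}\Big\}.\tag{4}$$

AHB is the case $\nu=0$, $C=\infty$. SAHB is the case $1/2<\nu\le1$, $C<\infty$. We call the time-invariant case $\nu=0$, $C<\infty$ *capped AHB*.

**Assumption 1** The gradient of $F:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and its zero set has Lebesgue measure zero.

**Assumption 2** The $\xi_k$ are independent $\mathcal N(0,\sigma^2I)$ vectors, with $\sigma>0$.

**Assumption 3** $F$ is $\mu$-strongly convex, with minimizer $x^*$.

Under Assumption 2, $h_k$ and $s_k$ are almost surely (a.s.) nonzero, so the method is well defined.

**Remark 1** The steps depend only on $s_0$ and the observations $g_k$. The position affects them only through the mean of the observations.

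## 3 Freezing at non-stationary points

Without the caps, $s_{k+1}$ is proportional to $\|s_k\|$, so the step length is a product of random factors. For $d=1$ these factors are explicit. Put

$$a_\pm=4\big(\sqrt\gamma-\sqrt{\gamma\mp1}\big)^2,\qquad r_\pm=a_\pm/16,\qquad b_\pm=a_\pm r_\pm,\qquad z_k^\pm=g_k\mp r_\pm h_k.\tag{5}$$

With the sign chosen as that of $s_kh_k$, we have $\alpha_k=a_\pm|s_k|/|h_k|$ and $\beta_k=b_\pm$. Thus AHB reads

$$s_{k+1}=-a_\pm\frac{|s_k|}{|h_k|}\,z_k^\pm.\tag{6}$$

**Definition 1** Feed (6) with independent $\mathcal N(v,1)$ observations. The growth exponent $\Lambda_\gamma(v)$ is the stationary mean of $\log|s_{k+1}/s_k|$.

Appendix A shows that this mean is well defined. We drop the subscript when $\gamma$ is fixed.

**Proposition 1** *The growth exponent has the following properties.*

(P1) *The map $\gamma\mapsto\Lambda_\gamma(0)$ is continuous and strictly decreasing on $[1,\infty)$. It has a unique zero $\gamma_c$, and $1.08<\gamma_c<1.125$.*

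(P2) *There is a constant $K$ such that $K^{-1}\min\{v^2,1\}\le\Lambda_{\gamma_c}(v)\le Kv^2$ for all $v$.*

**Theorem 1** *Let Assumptions 1 and 2 hold, and fix $s_0\ne0$. Suppose that*

(i) *$d\ge3$ and $\gamma\ge1$, or*

(ii) *$d=2$ and $\gamma\ge2$, or*

(iii) *$d=1$, $\nu=0$ and $\gamma>\gamma_c$.*

*Then, for Lebesgue-almost every $x_0$,*

$$\liminf_{k\to\infty}\big(\|\nabla F(x_k)\|+\|s_k\|\big)>0\quad a.s.\tag{7}$$

*More precisely, there is an $\epsilon>0$ such that almost every trajectory on which this sum is at most $\epsilon$ infinitely often converges geometrically to a non-stationary point.*

Proposition 1 and Theorem 1 are proved in Appendices B and C.

For SAHB with bounded $\nabla F$, (4) gives $s_k\to0$ a.s. Theorem 1 then gives $\liminf_k\|\nabla F(x_k)\|>0$ a.s. for $d\ge3$. This is the opposite of the conclusion of Theorem 2 in Saab et al. (2022). Their first three assumptions hold here, for example with $F(x)=\sqrt{1+\|x\|^2}$. Their fourth, $\|h_k\|\le L_G\|s_k\|$, fails under independent noise. Theorem 1 shows that it cannot be removed.

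## 4 Convergence at the critical parameter

The range $\gamma\le\gamma_c$ in dimension one contains one value at which the method works.

**Theorem 2** *Let $d=1$ and $\nu=0$, and let Assumptions 1–3 hold. Fix any $x_0$ and $s_0\neq0$.*

(a) *If $1\le\gamma<\gamma_c$, then $x_k$ does not converge to $x^*$ in probability.*

(b) *If $\gamma=\gamma_c$ and $C\le1/L$, then for every $\epsilon>0$,*

$$\lim_{k\to\infty}\mathbb P\big(k^{-1/4-\epsilon}\le|x_k-x^*|\le k^{-1/4+\epsilon}\big)=1.\tag{8}$$

*In this case the sequence $\{x_k\}$ a.s. has no limit.*

Convergence in probability is incompatible with (7), so the two theorems combine as follows.

**Corollary 1** *Let Assumptions 1–3 hold, with $d\ne2$ and $C\le1/L$. For almost every $x_0$, capped AHB converges to $x^*$ in probability if and only if $d=1$ and $\gamma=\gamma_c$.*

Theorem 2(b) follows from a general criterion, which also covers the boundary case of Plakhov and Cruz (2005). With a factor $U>1$ and $0<\alpha_0\le C$, that case is

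$$x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_{k+1}=\begin{cases}\min\{U\alpha_k,C\}&\text{if }g_{k-1}g_k>0,\\ \alpha_k/U&\text{otherwise.}\end{cases}\tag{9}$$

**Theorem 3** *Let $d=1$ and $C\le1/L$, and let Assumptions 1–3 hold. Then the iterates of (9) satisfy both conclusions of Theorem 2(b).*

Theorems 2 and 3 are proved in Appendices D and E.

## 5 Discussion

### 5.1 The origin of the exponent

The following picture is heuristic, and Appendix D makes it rigorous. When the step is tiny, the position $x$ hardly moves. At $\gamma_c$, the logarithm of the step then behaves like a random walk with upward drift of order $|x-x^*|^2$.

Such a walk can stay low for $n$ iterations only if its drift is at most about $n^{-1/2}$, that is, if $|x-x^*|$ is at most about $n^{-1/4}$. The method stalls this close to $x^*$ with probability about $n^{-1/4}$. It then remains stalled for $n$ iterations with probability about $n^{-1/2}$.

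Stalls therefore have tail $n^{-3/4}$ and infinite mean. A typical late iterate belongs to a very long stall, and very long stalls occur only near $x^*$.

### 5.2 Consequences for the choice of $\gamma$

The scalar noise experiment of Saab et al. (2022) uses AHB with Gaussian noise and $\gamma=1.3$. This is in the range of Theorem 1(iii), where a decaying step-size does not lead to the minimizer. Their deterministic guarantee requires $\gamma>4$, and Theorem 1 applies to AHB with such $\gamma$ in every dimension.

Even at $\gamma_c$, the error is larger than the order $k^{-1/2}$ of a well-tuned schedule. Theorem 2 describes the best that this mechanism achieves, and is not a tuning recommendation.

## 6 Conclusion

Under independent Gaussian noise, the shrinking steps of AHB generally prevent convergence to a stationary point. In dimension one, a single universal parameter value makes capped AHB converge in probability, with exponent $1/4$.

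We have not settled the range $1\le\gamma<2$ in dimension two. We also do not know when the cap can be removed from Theorem 2(b), or how far the results extend to other noise laws.

## Appendix

Appendix A collects preliminaries. Appendices B–E prove Proposition 1 and Theorems 1–3 in order.

## Appendix A: Preliminaries

Rescaling $g$ and $x$, we take $\sigma=1$ and $C\in\{1,\infty\}$. The condition $C\le1/L$ becomes $L\le1$. Under Assumption 3 we also take $x^*=0$.

We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on everything before $g_k$ is drawn. The standard normal density and distribution function are $\phi$ and $\Phi$. The letter $K$ denotes a constant that may change from line to line.

We use the following case of the inequality of Chow (1960). If a martingale $\mathcal M$ starts at zero and its increments have second moments at most $K$, then for $A,\delta>0$,

$$\mathbb P\big(|\mathcal M_k|\ge A+\delta k\text{ for some }k\big)\le K/(A\delta).\tag{10}$$

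For the rest of this appendix let $d=1$ and $\nu=0$. We allow $g_k=v_k+\xi_k$, where $v_k=v(x_k)$ for any $L$-Lipschitz function $v$. Put

$$D_k=\log(1/|s_k|),\qquad Y_k=(\operatorname{sign}s_k,\,g_{k-1}).$$

The next step is given either by (6) or by $s_{k+1}=b_\pm s_k-g_k$. Since $|h_k|\le L|s_k|+|\xi_k|+|\xi_{k-1}|$,

$$\frac{\min\{|s_{k+1}|,1\}}{\min\{|s_k|,1\}}\ge\min_\pm\Big\{1,\ \frac{a_-|z_k^\pm|}{L+|\xi_k|+|\xi_{k-1}|},\ |b_\pm s_k-g_k|\Big\}.\tag{11}$$

Conditionally on the past, $h_k$, $z_k^\pm$ and $b_\pm s_k-g_k$ are Gaussian with standard deviation at least $3/4$.

**Lemma 1** *The function $\Lambda$ is well defined and continuous in $v$. Let $|v(\cdot)|\le V$, with $V\ge1$. There are a bound $K_V$, polynomial in $V$, and functions $\psi_v$ with $|\psi_v|\le\log K_V$, such that $Z_k=D_k-\psi_{v_k}(Y_k)$ satisfies*

$$\mathbb E_ke^{|D_{k+1}-D_k|/2}\le K_V,\qquad \big|\mathbb E_k[Z_{k+1}-Z_k]+\Lambda(v_k)\big|\le K_V|s_k|^{1/2}$$

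*whenever $|s_k|\le V$.*

**Proof of Lemma 1** We always have $|s_{k+1}/s_k|\le1+4|g_k|/|h_k|$. Under (6), the inequality $r_\pm|h_k|\le|g_k|+|z_k^\pm|$ gives $|s_k/s_{k+1}|\le(1+|g_k|/|z_k^\pm|)/b_\pm$. When the cap is active, $|s_k/s_{k+1}|\le V/|b_\pm s_k-g_k|$. Hölder's inequality gives the first bound, with or without the cap.

Let $P_v$ be the transition kernel of $Y_k$ under (6) with constant mean $v$, and let $f_v(Y_k)=\mathbb E_k\log|s_{k+1}/s_k|$. With probability $1/2$ we have $|g_1|>|g_0|$. On that event $Y_2=(-\operatorname{sign}g_1,g_1)$, whatever $Y_0$ is. Hence $P_v^2$ halves oscillations. It follows that the stationary law exists and is unique, and that $(I-P_v)^{-1}$ has norm at most $4$ on bounded functions modulo constants.

Let $\psi_v$ solve $(I-P_v)\psi_v=f_v-\Lambda(v)$ and vanish at a fixed state. Jensen's inequality bounds $f_v$, and hence $\psi_v$, by $O(\log(2+V))$. Differentiating the Gaussian density shows that $f_v$ and $P_v$ are Lipschitz in $v$, in the supremum and operator norms, with constants polynomial in $V$. By the resolvent identity, so are $\psi_v$ and $\Lambda(v)$.

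The drift of $Z_k$ would be exactly $-\Lambda(v_k)$ if the cap were absent and $v_{k+1}=v_k$. The cap is active with probability at most $\mathbb P_k(|h_k|<4|s_k|)\le4|s_k|$. By Cauchy–Schwarz it contributes at most $K_V|s_k|^{1/2}$. Replacing $\psi_{v_k}$ by $\psi_{v_{k+1}}$ contributes at most $K_V\mathbb E_k\min\{1,|s_{k+1}|\}\le K_V|s_k|^{1/2}$, after enlarging $K_V$. □

## Appendix B: Proof of Proposition 1

### B.1 A formula for the exponent

Let $t_k=g_k/g_{k-1}$, and let

$$p=\frac{r_+}{1-r_+}\le\frac13,\qquad q=\frac{r_-}{1+r_-}<0.042.$$

The two possible factors $M^\pm=a_\pm|z_k^\pm|/|h_k|$ in (6) satisfy $\log(M^+/M^-)=J(t_k)$, where

$$J(t)=J_\infty+R(t),\qquad R(t)=\log\Big|\frac{t+p}{t-q}\Big|,\qquad J(1)=\log\frac{a_+}{a_-}.$$

Let $w_k$ indicate that $s_{k+1}$ and $g_k$ have the same sign. The sign of $s_kh_k$ is that of $1-t_k$ if $w_{k-1}=0$, and the opposite otherwise. Put $I_k=\mathbf 1\{-p<t_k<0\}$ and $I'_k=\mathbf 1\{0<t_k<q\}$. Then (6) gives $w_k=(1-w_{k-1})I_k+w_{k-1}I_k'$. In the stationary regime,

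$$w_k=\sum_{j\ge0}I_{k-j}\prod_{0\le i<j}(I'_{k-i}-I_{k-i}).\tag{12}$$

Consequently $\Lambda=\Lambda^0-\Theta$, where

$$\Lambda^0=\mathbb E\log M^+-\mathbb E[J(t_k);\,t_k>1],\qquad \Theta=\mathbb E[w_{k-1}\operatorname{sign}(1-t_k)J(t_k)].$$

Here $z_k^+\sim\mathcal N(v,\varsigma^2)$ with $\varsigma^2=(1-r_+)^2+r_+^2$, and $h_k\sim\mathcal N(0,2)$.

For standard normal $\xi$, the derivative of $\mathbb E\log|\xi+y|$ is Dawson's integral $\mathcal D(y)=\int_0^ye^{(z^2-y^2)/2}dz$. For $y>0$,

$$(1-e^{-y^2})/y\le\mathcal D(y)\le\min\{y,1\}.\tag{13}$$

The lower bound follows from $(z^2-y^2)/2\ge-y(y-z)$. The upper bound follows from $\mathcal D\le y$ and $\mathcal D'=1-y\mathcal D$.

### B.2 Proof of (P1)

Let $v=0$, so that $t_k$ is standard Cauchy. Then

$$\mathbb E\log M^+=\log a_++\tfrac12\log(\varsigma^2/2),\qquad \mathbb Ew_k\le\frac{p+q}\pi,\qquad \mathbb E[w_k|g_k|]\le\frac{p^2+q^2}5.$$

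Also $\mathbb P(t_k>1)=1/4$, and $J_\infty\le J\le J(1)$ on $(1,\infty)$. Integrating out the last observation gives $\Theta=\mathbb E[w_k\kappa(|g_k|)]$, where

$$\kappa(x)=J_\infty(2\Phi(x)-1)+\int_{qx}^{px}\mathcal D-2\,\mathbb E[R(\xi/x);\,\xi>x].\tag{14}$$

When $J_\infty\ge0$, this gives $-R(1)\le\kappa(x)\le(0.8J_\infty+p)x$. We use the following rounded values of the closed-form expressions above.

| $\gamma$ | $\mathbb E\log M^+$ | $J(1)$ | $R(1)$ | $p$ | $q$ |
|---|---|---|---|---|---|
| 1.08 | 0.3407 | 1.2593 | 0.1942 | 0.1669 | 0.0390 |
| 1.125 | 0.2231 | 1.1541 | 0.1722 | 0.1429 | 0.0379 |

They yield

$$\Lambda_{1.08}(0)\ge0.340-0.315-0.007>0,\qquad \Lambda_{1.125}(0)\le0.224-0.245+0.011<0.$$

For monotonicity, let a dot denote differentiation in $y=\log a_+$, which decreases with $\gamma$. The derivative of $\log a_-$ is $\sqrt{(\gamma-1)/(\gamma+1)}\in[0,1]$. Hence

$$\dot p=p(1+p),\qquad 0\le\dot q\le q,\qquad 0\le\dot J(1)\le1,\qquad 0\le\dot R(t)\le\dot R(1)\le p+q\quad(t\ge1).$$

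In particular $\dot J\le1$ on $(1,\infty)$. Since $r_+\le1/4$,

$$\dot\Lambda^0\ge1-\frac{r_+(1-2r_+)}{\varsigma^2}-\frac14\ge0.55.$$

Because $0\le J(1)\le2\log(1+\sqrt2)$, formula (14) gives $|\kappa(x)|\le1.77+x/3$ and $|\dot\kappa(x)|\le1+x/2$. The variation of $\kappa$ therefore changes $\Theta$ at rate at most $0.14$.

It remains to account for the variation of $w_k$. This indicator changes only if $-p$ or $q$ crosses some $t_{k-j}$, and all later ratios up to $t_k$ lie in $(-1/3,0.042)$. For each $j$, crossings occur at rate at most

$$\frac1\pi\Big(\frac{\dot p}{1+p^2}+\dot q\Big)\le0.141.$$

Given $t_{k-j}$, the variable $|g_{k-j-1}|$ is Rayleigh with scale at most one. At a crossing, $|g_{k-j}|$ thus has conditional mean at most $\frac13\sqrt{\pi/2}<0.42$.

Each later ratio $t_i$ falls in the required interval with conditional probability at most $0.15|g_{i-1}|$, and then $|g_i|\le|g_{i-1}|/3$. Summed over $j\ge0$, the conditional probabilities are at most $1.1$, and the corresponding first moments of $|g_k|$ are at most $0.63$. The resulting rate is at most $0.141(1.77\cdot1.1+0.21)<0.31$.

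Hence $\Theta$ is $0.45$-Lipschitz in $y$. So $\Lambda_\gamma(0)$ is continuous and strictly increasing in $y$, which proves (P1).

### B.3 Proof of (P2)

By symmetry take $v\ge0$. At $\gamma_c$ we have

$$\varsigma^2\le0.8,\qquad J(1)\le1.26,\qquad 0.95\le J_\infty\le1.09,\qquad p\le0.167,\qquad q\le0.04.$$

By (13), the $v$-derivative of $\mathbb E\log M^+$ lies between $(1-e^{-5v^2/4})/v$ and $2v$. Next,

$$\mathbb E[J(t_k);t_k>1]=\int_0^{J(1)}\mathbb P(t_k>1,\ J(t_k)>y)\,dy.$$

Each event here is a double wedge with one boundary line through the mean $(v,v)$. If its opening angle is $\vartheta$, the flux through the other line shows that its probability has $v$-derivative

$$\sqrt2\sin\vartheta\;\phi(\sqrt2v\sin\vartheta)\big(2\Phi(\sqrt2v\cos\vartheta)-1\big)\in\big[0,\min\{v/\pi,1/(4v)\}\big].$$

Thus $\Lambda^0$ increases for $v^2\ge2/3$. For smaller $v$ we integrate, using $1-e^{-x}\ge x-x^2/2$. This gives

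$$0.29\min\{v^2,2/3\}\le\Lambda^0(v)-\Lambda^0(0)\le v^2.\tag{15}$$

We now bound the change in $\Theta$. A superscript on $\mathbb E$ indicates the mean of the observations. Let $G$ be a function of a vector $g$ of $m$ observations that is invariant under multiplication of $g$ by nonzero scalars. In polar coordinates,

$$\mathbb E^vG=\mathbb E^0[G\mathcal L],\qquad \mathcal L=e^{-mv^2/2}\,\mathbb E_\chi\cosh(v\chi_m\Sigma),\qquad \Sigma=\sum_ig_i/\|g\|,$$

where $\chi_m$ has the chi distribution with $m$ degrees of freedom. Since $\mathbb E\chi_m^{2i}\le m^i(2i-1)!!$, we have $\mathcal L\le1$ whenever $|\Sigma|\le1$. We always have $\mathcal L\ge e^{-mv^2/2}$.

By (12), $\Theta=\sum_j\mathbb E^vG_j$, where $G_j$ is such a function of $j+3$ observations. Let $\Omega_j$ be the event that the $j$th term of $w_{k-1}$ is nonzero. Since $|J(t)|\le1.5$ for $|t|\ge1/2$,

$$|G_j|\le\bar G_j:=1.5\cdot\mathbf 1_{\Omega_j}+\mathbf 1_{\Omega_j}|J(t_k)|\,\mathbf 1\{|t_k|<1/2\}.$$

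Consider the observations on which either summand depends. On its support, the first two have opposite signs and each has at most half the modulus of its predecessor. So $|\Sigma|\le1$ there, and $\mathbb E^v\bar G_j\le\mathbb E^0\bar G_j$. Writing $|\mathcal L-1|=(\mathcal L-1)+2(1-\mathcal L)^+$, we obtain

$$|\mathbb E^vG_j-\mathbb E^0G_j|\le2\big(1-e^{-(j+3)v^2/2}\big)\mathbb E^0\bar G_j\le(j+3)\min\{v^2,2/3\}\,\mathbb E^0\bar G_j.$$

Let $e_j=\mathbb E^0[|g_{k-1}|;\Omega_j]$. Then $e_0\le p^2/5\le0.0056$ and $e_{j+1}\le e_j/5$. Moreover,

$$\mathbb P^0(\Omega_0)=\frac{\arctan p}\pi\le0.0527,\qquad \mathbb P^0(\Omega_{j+1})\le\phi(0)(p+q)e_j\le0.083e_j.$$

Finally, $\int_{-1/2}^{1/2}|J|\le1.09+2(1+\log2)$, so $\mathbb E^0\bar G_j\le1.5\,\mathbb P^0(\Omega_j)+1.8e_j$. Summing gives

$$\sum_j(j+3)\mathbb E^0\bar G_j\le0.238+0.045<0.29.$$

Together with (15) and $\Lambda_{\gamma_c}(0)=0$, this proves (P2). □

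## Appendix C: Proof of Theorem 1

**Step 1: a bound for one step.** Consider cases (i) and (ii), and omit the index $k$. Let

$$m=\Big\|\frac h{\|h\|}-\gamma\frac s{\|s\|}\Big\|,\qquad X=\frac{\|g\|}{\|h\|\sqrt{\gamma m}}.$$

From (3), $\alpha=(1-\beta)/\sqrt{\hat L\hat\mu}$. Since $|\gamma-m|\le1$,

$$\sqrt{\beta\gamma m}=\frac{\sqrt{\gamma m}\,|\gamma-m|}{(\sqrt\gamma+\sqrt m)^2}\le\frac14.$$

The caps only reduce the coefficients, so $\|s_{k+1}\|/\|s_k\|\le(1-\beta)X+\beta\le X(1+\beta/(4X^2))$. Therefore

$$\log\frac{\|s_{k+1}\|}{\|s_k\|}\le W_k:=\log\frac{\|g\|}{\|h\|}-\frac12\log(\gamma m)+\log\Big(1+\frac{\|h\|^2}{64\|g\|^2}\Big).\tag{16}$$

**Step 2: the mean under pure noise.** Let $g_{k-1}$ and $g_k$ be independent standard Gaussian vectors, and let the direction of $s_k$ be any function of $g_{k-1}$. The first term of $W_k$ has mean $-\frac12\log2$.

If $\theta$ is the angle between $h$ and $s$, then $m\ge\gamma\sin\theta$ and $m\ge\sin\theta/\cos(\theta/2)$. Given $g_{k-1}$, the variable $\|h\|\sin\theta$ is noncentral chi with $d-1$ degrees of freedom, so it stochastically dominates $\chi_{d-1}$. It follows that every moment of $W_k$ is bounded uniformly over the choice of direction, and that

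$$-\mathbb E\log\sin\theta\le\tfrac12\log2+\mathbb E\log\chi_d-\mathbb E\log\chi_{d-1}.$$

The last difference decreases in $d$. For $d=2,3,4$ it equals $\log2$, $1-\log2$ and $\log2-\frac12$. For $d\ge3$ we also have $\mathbb E[\|h\|^2/\|g\|^2]=1+d/(d-2)$.

For $d\ge4$, these facts give $\mathbb EW_k\le-0.346+0.270+3/64<0$.

For $d=2$ and $\gamma\ge2$, use $\log(1+y^2)\le y$ and $\mathbb E[\|h\|/\|g\|]\le1+\pi/2$. Then $\mathbb EW_k\le-\frac34\log2+(1+\pi/2)/8<0$.

For $d=3$, note that $\mathbb E\cos\theta$ is largest when $s$ points along $-g_{k-1}$. The standard Gaussian vectors $h/\sqrt2$ and $-g_{k-1}$ have correlation $2^{-1/2}$. In the Hermite expansion of the odd map $y\mapsto y/\|y\|$, the linear part has squared norm $(\mathbb E\chi_3)^2/3=8/(3\pi)$, and the rest has degree at least three. Thus

$$\mathbb E\cos\theta\le2^{-1/2}\frac8{3\pi}+2^{-3/2}\Big(1-\frac8{3\pi}\Big)<0.654.$$

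By Jensen's inequality, $\mathbb E\log\cos(\theta/2)\le\frac12\log0.827<-0.094$. Hence $-\mathbb E\log m\le0.560$, and $\mathbb EW_k\le-0.346+0.280+1/16<0$.

**Step 3: trapping.** We claim that there is an $\epsilon>0$ with the following property. Whenever $\|\nabla F(x_j)\|+\|s_j\|\le\epsilon$, the later steps decay geometrically with conditional probability at least $1/2$.

From time $j$ on, replace $\nabla F$ by its projection onto a ball of small radius $\epsilon_1$. In cases (i) and (ii), for $k>j$, the conditional law of $(g_{k-1},g_k)$ has a density relative to pure noise that is within $O(\epsilon_1)$ of one in $L^2$. Step 2 gives $\mathbb E_{k-1}W_k\le-2\delta$ and $\mathbb E_{k-1}W_k^2\le K$ for some $\delta>0$.

Apply (10) to the even and odd indices separately, and bound the first factor by $1+4\|g_j\|/\|h_j\|$. With conditional probability at least $1/2$,

$$\|s_{j+i}\|\le Ke^{-\delta i}\|s_j\|\quad\text{for all }i\ge0.\tag{17}$$

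In case (iii), $\Lambda(0)<0$. For small $\epsilon_1$, Lemma 1 shows that $Z_k$ has drift at least some $2\delta>0$ and bounded conditional variance while $|s_k|\le\epsilon_1$. Applying (10) to the stopped martingale gives (17) when $\epsilon$ is small.

On (17), the gradient stays below $(1+KL)\epsilon$. For small $\epsilon$ the projection is therefore never used, which proves the claim. By Lévy's zero–one law, almost every trajectory that meets the condition infinitely often has geometrically decaying steps.

**Step 4: the limit is not stationary.** Let $Q$ be the law under which all observations are independent standard Gaussians. By Remark 1, the sum $\sum_{k\ge1}s_k$, where it exists, is a function of the observations that does not involve $x_0$. By Fubini's theorem and Assumption 1, for almost every $x_0$, convergence to a stationary point of $F$ is a $Q$-null event.

On geometric convergence to a stationary point, $\sum_k\|\nabla F(x_k)\|^2\le A$ for some integer $A$. Set the mean of the observations to zero as soon as this sum would exceed $A$. The resulting law has an $L^2$ density with respect to $Q$, and it agrees with the true law on the event that the sum is at most $A$. So geometric convergence to a stationary point has probability zero.

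This proves the second assertion of the theorem, and (7) follows. □

## Appendix D: Proof of Theorem 2

### D.1 Part (a)

Here $\Lambda(0)>0$. Define $Z_k$ as in Lemma 1, with the index of $\psi$ clipped to $[-1,1]$. For small $\epsilon$, that lemma gives

$$\mathbb E_k[Z_{k+1}^+-Z_k^+]\le-\Lambda(0)/2\quad\text{on }G_k=\{|x_k|\le\epsilon,\ |s_k|\le\epsilon\}.$$

By (11), the variables $(Z_{k+1}^+-Z_k^+)^+$ are bounded in $L^2$. If $x_k\to0$ in probability, then $\mathbb P(G_k)\to1$. Hence $\mathbb EZ_{k+1}^+-\mathbb EZ_k^+\le-\Lambda(0)/4$ for all large $k$. This is impossible for finite nonnegative expectations. □

### D.2 A general criterion

Let $n$ be large and $\ell=\lceil\log^2n\rceil$. We write $a\lesssim b$ if $a\le(\log n)^{O(1)}b$. A quantity is *negligible* if it is smaller than every negative power of $n$.

Consider a chain $(x_k,D_k,Y_k)$ in which $(x_{k+1}-x_k,D_{k+1},Y_{k+1})$ is a fixed function of $(D_k,Y_k,g_k)$, where $g_k=v(x_k)+\xi_k$. We call $D_k$ the *depth*. The first two conditions are required for every $1$-Lipschitz $v$ with $|v|\le\ell$, whenever $e^{-D_k}\le\ell$.

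**(C1) Increments.** We have $\mathbb E_ke^{|D_{k+1}-D_k|/2}\lesssim1$ and $e^{-D_{k+1}}\le e^{-D_k}+1+|g_k|$. If $|\xi_k|\le\log n$, then $|x_{k+1}-x_k|\lesssim e^{-D_{k+1}}$.

**(C2) Drift.** There is an adapted process $Z_k=D_k+O(\log\log n)$ with
$$\big|\mathbb E_k[Z_{k+1}-Z_k]+\Lambda(v_k)\big|\lesssim e^{-D_k/2},$$
where $\Lambda$ obeys the bounds in (P2). If $D_k$ exceeds a sufficiently large multiple of $\log\log n$, then with conditional probability $\gtrsim1$ one of the next two increments of $Z$ has modulus at least $1/K$.

The remaining conditions concern $v=F'$, with $F$ strongly convex and $L\le1$. In them, $A$ is any fixed constant.

**(C3) Regeneration.** There are randomized stopping times, called regenerations, at which the chain restarts from a law $\pi$, independently of the regeneration times so far. Under $\pi$, $(D,Y)$ is bounded, and $x$ is independent of it and uniform on an interval $[-\epsilon_0,\epsilon_0]$. Between two regenerations, $|x_k|$ exceeds $2\epsilon_0$ at least once.

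**(C4) Return.** From a bounded initial state, $|x_k|$ and $e^{-D_k}$ stay at most $\ell$ as long as all noises have modulus at most $\log n$. At any such time with $D_k\le A\log\log n$, a regeneration follows within $\ell$ steps with conditional probability at least $n^{-o(1)}$.

**(C5) Descent.** There is a $j=O(\log\log n)$ with the following property. From each state in the support of $\pi$, a set of observations in $[-1,1]^j$ of volume $\gtrsim1$ gives $A\log\log n\le D_j\le\ell$ and $\max_{k\le j}|x_k-x_0|\le\epsilon_0/2$.

**(C6) Smoothing.** There is a measure $\mathfrak m$ on pairs $(D,Y)$, with $\mathfrak m\{0\le D\le2\ell^3\}\lesssim1$, for which the following holds when the chain starts from $\pi$. If $D_k\ge\ell$ and $|x_k|\le\ell$, there is an event $E_k$, decided by the next two observations, such that
$$\mathbb P_k(E_k)\ge1/K,\qquad \mathbb P_k\big(E_k,\ (D_{k+2},Y_{k+2})\in\cdot\,\big)\le K\mathfrak m.$$

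**Lemma 2** *Conditions (C1)–(C6) imply both conclusions of Theorem 2(b).*

We prove this through two further lemmas, and verify the conditions for capped AHB in Section D.6.

### D.3 Excursions of the depth

**Lemma 3** *There is a constant $A$ such that the following holds with $H_*=A\log\log n$. Let $v$ be $1$-Lipschitz with $|v|\le\ell$. Let $D_0>H_*$, $T=\min\{k:D_k\le H_*\}\wedge n$, and $\ell\le H\le n$. Then:*

(a) $\mathbb E\#\{k<T:D_k\le H\}\lesssim HD_0$.

(b) $\mathbb E\sum_{k<T}\Lambda(v_k)\lesssim D_0$.

(c) $\mathbb P(\max_{k\le T}D_k\ge H)\lesssim D_0/H$.

(d) *Let $H_*\le H_0\le D_0/2$ and $D_0<H$, and suppose $\Lambda(v(\cdot))\le n^{-\epsilon}/H$ for a fixed $\epsilon>0$. Let $T'$ be the exit time of $D$ from $(H_0,H)$, truncated at $n$. Then $\mathbb P(D_{T'}>H_0)\ge1/H$.*

**Proof of Lemma 3** By (C1) and (C2), for large $A$ both $|Z_k-D_k|$ and $\mathbb E\max_{k\le T}Z_k^-$ are at most $H_*/10$. Let $\mathcal N(H)$ be the expectation in (a). Let $\mathcal E$ be the expected sum, over $k<T$, of the absolute drift errors in (C2).

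Take the concave function $\varphi(z)=H(1-e^{-z/H})$ for $z\ge0$, with $\varphi(z)=z$ for $z<0$. Call $k<T$ *active* if $Z_k\le2H$ and $|Z_{k+1}-Z_k|\ge1/K$. At an active time, $\varphi(Z_{k+1})$ lies below the tangent at $Z_k$ by at least a constant times $1/H$.

Since $0<\varphi'\le1$ and $\Lambda\ge0$, summing the increments of $\varphi(Z_k)$ bounds the expected number of active times by $KH(D_0+\mathcal E)$. By (C2), for each time $k$ counted in (a), with conditional probability $\gtrsim1$ one of $k,k+1$ is active or $k+1=T$. Hence

$$\mathcal N(H)\lesssim H(D_0+\mathcal E),\qquad \mathcal E\lesssim e^{-H_*/2}\mathcal N(\ell)+ne^{-\ell/2}.$$

The hidden powers of $\log n$ do not depend on $A$. Taking $A$ large gives $\mathcal E\le D_0/10$, and (a) follows.

For any stopping time $T'\le T$, optional stopping now gives

$$\Big|\mathbb EZ_{T'}+\mathbb E\sum_{k<T'}\Lambda(v_k)-D_0\Big|\le D_0/5.$$

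This implies (b) and (c).

In (d), part (a) shows that the expected sum is $o(D_0)$, so $\mathbb EZ_{T'}\ge(0.8-o(1))D_0$. If $D_{T'}\le H_0$, then $Z_{T'}\le0.55D_0$. Otherwise $Z_{T'}\le3H$, apart from jumps of $D$ larger than $\ell$, whose contribution is negligible. Thus $3H\,\mathbb P(D_{T'}>H_0)\ge D_0/5\ge3$. □

### D.4 One regeneration cycle

**Lemma 4** *Start from $\pi$ and let $\tau$ be the next regeneration time. Uniformly for $2/n\le r\le1$,*

$$\mathbb E\#\{k<\tau\wedge n:|x_k|>r\}\le n^{o(1)}/r,\tag{18}$$

$$\mathbb E\#\{k<\tau\wedge n:|x_k|\le r\}\le n^{o(1)}(1+r\sqrt n).\tag{19}$$

*Moreover, $\mathbb P(\tau>n)=n^{-3/4+o(1)}$. From any initial state, a regeneration occurs a.s.*

**Proof of Lemma 4** Fix a small $\epsilon>0$, and put $H=n^\epsilon$ and $m=H^3$. Stop the chain at $\tau\wedge n$, or earlier if a noise exceeds $\log n$ in modulus or the depth jumps by more than $\ell$. Early stopping has negligible probability. Until stopping, (C4) lets us clip $v$ at $\pm\ell$, so Lemma 3 applies.

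**Step 1: time at small depth.** By (C4), the expected number of times before stopping with $D_k\le H_*$ is at most $n^{o(1)}$. Each excursion from this zone starts at depth at most $2\ell$. Parts (c) and (a) of Lemma 3 give two bounds:

- From depth at most $2\ell^3$, the probability of reaching depth $H$ before stopping is at most $n^{o(1)}/H$.
- From depth at most $H$, the expected time spent at depth at most $H$ before stopping is at most $n^{o(1)}H^2$.

By repeated use of Markov's inequality, the latter time exceeds $m$ with negligible probability. Both bounds also hold from any fixed initial state. Letting $n\to\infty$ shows that a regeneration occurs a.s.

**Step 2: dives.** A *dive* starts when the depth reaches $H$. Once the depth is again at most $\ell^3$, examine successive pairs of steps. The dive ends with the first pair on which the event in (C6) occurs, or after $\ell$ failed pairs. The latter outcome is negligible.

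Before stopping, the depth during a dive is at least $\ell$, and at its end it is at most $2\ell^3$. By (C1), all dives together move the position by at most $n^{-2}$.

Let $j_0=\lceil2/\epsilon\rceil$. By Step 1, with probability at least $1-2/n$ there are no early stops or failed dives, at most $j_0$ dives, and at most $m$ steps outside dives.

**Step 3: where dives start.** Let $B_j$ be the event that the $j$th dive starts before stopping, after at most $m$ steps outside dives and with no earlier failed dive. Let $X_j$ be its starting position. We claim that

$$\mathbb P(B_j,\ |X_j|\le r)\lesssim mr\qquad(j\le j_0,\ r\ge1/n).\tag{20}$$

Condition on $(D_0,Y_0)$. Form a *record* consisting of the observations outside dives, up to the $j$th dive, and the final values $(D,Y)$ of the earlier dives. The record determines the partial sums $S_k$ of the steps taken outside dives, and $|x_k-x_0-S_k|\le n^{-2}$.

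Divide $[-\epsilon_0,\epsilon_0]$ into $O(m\ell)$ cells of length at most $1/(m\ell)$. If $x_0$ lies in the cell with center $y$, then $|v(x_k)-v(y+S_k)|\le1/(m\ell)$. Since $|\xi_k|\le\log n$, each recorded observation has conditional density

$$\phi(g_k-v(x_k))\le e^{1/m}\phi(g_k-v(y+S_k)).$$

By (C6), each recorded final value has conditional law at most $K\ell\,\mathfrak m$, restricted to $0\le D\le2\ell^3$. There are fewer than $j_0$ such values. On $B_j$, the law of the record is therefore $\lesssim$ a probability law that is the same for all $x_0$ in the cell.

For a fixed record, $|X_j|\le r$ confines $x_0$ to an interval of length $4r$. Integrating over $x_0$ and summing over the cells proves (20).

**Step 4: upper bounds.** A dive starts at depth at most $2H$. Lemma 3(a) and (c), applied at level $\sqrt n$, show that its expected duration before stopping is $\lesssim H\sqrt n$. If $|X_j|\ge1/n$, then Lemma 3(b), (P2) and strong convexity also give the bound $\lesssim H/\min\{X_j^2,1\}$.

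Combine these bounds with (20), summing over dyadic ranges of $|X_j|$. The expectations in (18) and (19) are $\lesssim Hm/r$ and $\lesssim m+Hmr\sqrt n$, respectively. Since $\epsilon$ is arbitrary, (18) and (19) follow. Taking $r=n^{-1/4}$ gives

$$\mathbb E[\tau\wedge n]\le n^{1/4+o(1)},\qquad \mathbb P(\tau>n)\le n^{-3/4+o(1)}.\tag{21}$$

**Step 5: stalling near the minimizer.** Let $r=n^{-1/4-2\epsilon}$ and $H_0=A'\log\log n$, with $A'$ a large constant. First take $v\equiv0$. By (C5), with probability $\gtrsim1$ the depth lies in $[2H_0,\ell]$ after $j=O(\log\log n)$ steps.

From there, apply Lemma 3(d) with upper level $3\ell$, and bound the exit time by part (a) and Markov's inequality. With probability $\gtrsim1$, the depth reaches $[3\ell,4\ell]$ within $\ell^{A''}$ further steps, stays above $H_0$, and all observations have modulus at most $\log n$. The exponent $A''$ does not depend on $A'$. By (C1), we can choose $A'$ so that these further steps have total length at most $\ell^{-A''-1}$.

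Fix such a sequence of observations. The values of $x_0$ that give a final position in $[-r,r]$ form an interval of length $2r$ inside $[-\epsilon_0,\epsilon_0]$. For these $x_0$, compare the density of the sequence under $v=F'$ with its density under $v\equiv0$. The ratio is at least $K^{-j}$ over the first $j$ steps. It is at least $1/2$ over the remaining steps, because there $|F'(x_k)|\le r+\ell^{-A''-1}$.

So with probability $\gtrsim r$, the true chain reaches $|x|\le r$ and $D\in[3\ell,4\ell]$ while keeping $|x_k|\le2\epsilon_0$.

**Step 6: remaining stalled.** From such a state, clip $v$ at $\pm2r$. This changes nothing for $n$ steps, provided the depth stays above $\ell$ and the noises stay below $\log n$.

Apply Lemma 3(d) with levels $\ell$ and $n^{1/2+\epsilon}$. With probability at least $n^{-1/2-\epsilon}$, the depth either stays above $\ell$ for $n$ steps or first reaches the upper level. From the upper level, it stays above $\ell$ for $n$ more steps with probability at least $1/2$. This follows from Doob's inequality, since the martingale part of $Z$ has variance $\lesssim n$ and its total drift is $O(nr^2)$.

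By (C3), no regeneration occurs on these paths. Hence $\mathbb P(\tau>n)\gtrsim n^{-3/4-3\epsilon}$, which matches (21). □

### D.5 Proof of Lemma 2

By Lemma 4 there are a.s. infinitely many regenerations. By (C3), the iterates therefore have no limit. The first regeneration time is finite and independent of what follows, so it suffices to prove (8) starting from $\pi$.

Let $T_j$ be the sum of $j$ independent copies of $\tau$, and let $u_k=\sum_j\mathbb P(T_j=k)$. Let $\hat\tau$ be the characteristic function of $\tau$, and let $\tilde\tau$ be an independent copy. As $\theta\to0$, the tail estimate of Lemma 4 gives

$$1-|\hat\tau(\theta)|^2\ge\frac{\theta^2}3\,\mathbb E\big[(\tau-\tilde\tau)^2;\ |\tau-\tilde\tau|\le1/|\theta|\big]\ge|\theta|^{3/4+o(1)}.$$

The function $|\hat\tau|$ is periodic and equals one only at multiples of its period. Fourier inversion thus gives $\sup_k\mathbb P(T_j=k)\le j^{-4/3+o(1)}$.

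By (21), $\mathbb P(T_j\ge k/2)\le2j\,\mathbb E[\tau\wedge k]/k\le jk^{-3/4+o(1)}$. If $T_j=k$, one of the two halves of the sum is at least $k/2$. Conditioning on that half and applying the Fourier bound to the other gives, for every $\eta>0$,

$$\mathbb P(T_j=k)\le K_\eta\min\{1,jk^{-3/4+\eta}\}\,j^{-4/3+\eta}.$$

Summing over $j$ yields $u_k\le k^{-1/4+o(1)}$.

Fix $\epsilon\in(0,1/4)$, and let $I$ be the set where $|x|>n^{-1/4+\epsilon}$ or $|x|<n^{-1/4-\epsilon}$. Decomposing at the last regeneration,

$$\mathbb P(x_n\in I)=\sum_{k\le n}u_k\,\mathbb P(\tau>n-k,\ x_{n-k}\in I).$$

The terms with $k<n^{1-\epsilon}$ total at most $n^{3(1-\epsilon)/4+o(1)}\,\mathbb P(\tau>n/2)$, which tends to zero. By (18) and (19), the other terms total at most $n^{-(1-\epsilon)/4}\,n^{1/4-\epsilon+o(1)}$, which also tends to zero. □

### D.6 Part (b)

We verify (C1)–(C6) for capped AHB, with $D_k$ and $Y_k$ as in Appendix A. At $\gamma_c$ we have $a_+\ge2$, $a_-<1$, $1/4\le b_+\le0.33$ and $b_-\le b_+$. We repeatedly use the event

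$$G_k=\{|\xi_k|\le2,\ |g_k|\ge1\},$$

which has conditional probability at least $1/4$, whatever $v_k$ is.

**(C1) and (C2).** Everything except the last assertion of (C2) follows from (4), Lemma 1 and (P2).

With conditional probability at least $1/5$, $G_k$ occurs and $|D_{k+1}-D_k|=O(\log\log n)$. Let $\eta$ be a sufficiently large negative power of $\log n$. With further probability at least $\eta/K$, we have $\eta/2\le|h_{k+1}|\le\eta$. If $D_k$ exceeds a large multiple of $\log\log n$, the cap is then inactive and $|s_{k+2}/s_{k+1}|\ge a_-/(2\eta)$. Hence $Z_{k+2}\le Z_k-2$, as required.

**(C3).** Start near $(x_0,s_0,g_{-1})=(\bar x,-1/(1-b_+),1)$, and take three observations near $0.99$, $0.98$ and $0.97$. On these paths $s_{k+1}=b_+s_k-g_k$. The map $(g_0,g_1,g_2)\mapsto(x_3,s_3,g_2)$ is then affine and invertible. Choose $\bar x$ so that the central path ends at $x_3=0$.

From every state in a small open box $O$ around the start, the law of the endpoint of these paths dominates $\delta\pi$. Here $\delta>0$ is fixed and $\pi$ is uniform on a small box around the central endpoint. After each such path, declare a regeneration with the probability that selects exactly this component (Nummelin, 1978). The position decreases by more than one at each step, so these paths cannot overlap. This gives (C3).

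The box $O$ can be reached from any state. Hold the observations near a value $g\neq0$, with tiny changes chosen so that $s_kh_k>0$. From the second step on $s_{k+1}=b_+s_k-g_k$, so $s_k$ approaches $-g/(1-b_+)$.

First hold them near $-1$ until $x$ is large. Next hold them near a small positive value, and finally near $1$ for long enough that $s_k$ settles. The length of the middle phase adjusts the final position in arbitrarily small increments, so it can be chosen to end in $O$. These paths depend continuously on the data. From any compact set of states with $s\ne0$, a regeneration therefore occurs in bounded time with probability bounded below.

**(C4).** Let $N_k=|x_k|+|s_k|/2$. Since $F'(x)/x\in[\mu,1]$, $\hat\alpha_k\le1$ and $3\beta_k\le0.99$, the update (4) gives

$$N_{k+1}\le(1-\mu\hat\alpha_k/100)N_k+\tfrac32\hat\alpha_k|\xi_k|.\tag{22}$$

The right side is a convex combination of $N_k$ and $150|\xi_k|/\mu$. This proves the first assertion.

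For the second, consider the following pair of steps. By (11), with probability at least $1/5$ the event $G_k$ occurs and

$$\min\{|s_{k+1}|,1\}\ge\frac{\min\{|s_k|,1\}}{K(1+|\xi_{k-1}|)}.$$

If $|s_{k+1}|\ge1/4$, then (11) gives $|s_{k+2}|\ge\epsilon_1$ and $|\xi_{k+1}|\le3$ with probability at least $1/2$, for a fixed $\epsilon_1\in(0,1/2]$. If $|s_{k+1}|<1/4$, then $|h_{k+1}|\le a_-|s_{k+1}|$ with probability at least $|s_{k+1}|/K$. In that case the cap is active, $|s_{k+2}|\ge1/2$ and $|\xi_{k+1}|\le3$.

Either way, the pair ends with a step of length at least $\epsilon_1$, and its noises have modulus at most $3$. From the states in (C4), the first pair has probability $\gtrsim1$. Each further pair has probability at least $1/K$, and its first step has $\hat\alpha\ge1/K$. By (22), $O(\log\log n)$ pairs bring the state into a fixed compact set with $|s|\ge\epsilon_1$. Reachability of $O$ then gives (C4).

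**(C5).** On the support of $\pi$, an observation $g_0\in[-1,0]$ gives $s_1=b_+s_0-g_0$, and $b_+s_0$ is an interior point of $[-1,0]$. Take $j=1$ and require $\frac12(\log n)^{-A}\le|s_1|\le(\log n)^{-A}$.

**(C6).** For a small constant $\eta$, let $E_k$ be the event that $G_k$ occurs and

$$|h_k|,\ |z_k^\pm|\ge\eta,\qquad |D_{k+1}-D_k|\le\ell/2,\qquad \eta/20\le|h_{k+1}|\le\eta/10.$$

It has probability at least $1/K$, and on it both steps follow (6). For each of the four sign patterns,

$$D_k-D_{k+2}=\text{const}+\log\Big|\frac{z_k^\pm z_{k+1}^\pm}{h_kh_{k+1}}\Big|.$$

Fix $g_{k+1}$ and regard this as a function of $g_k$. On $E_k$ its derivative has modulus at least $10/\eta-3/\eta-1\ge1$. Over all sign patterns it takes each value at most $16$ times. Hence $(D_{k+2},g_{k+1})$ has bounded density on $E_k$. Take $\mathfrak m$ to be Lebesgue measure in $D$ and in $g\in[-2\ell,2\ell]$, times counting measure on the sign.

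Lemma 2 now proves part (b). □

## Appendix E: Proof of Theorem 3

We apply Lemma 2 with $C=1$, $D_k=\log(1/\alpha_k)$ and $Y_k=\operatorname{sign}g_{k-1}$. Condition (C1) is immediate from (9).

For (C2), put

$$\Lambda(v)=(2\Phi(v)-1)^2\log U,\qquad Z_k=D_k-Y_k(2\Phi(v_k)-1)\log U.$$

This $\Lambda$ obeys the bounds in (P2). The drift of $Z_k$ is exactly $-\Lambda(v_k)$ if the cap is inactive and $v_{k+1}=v_k$. The cap matters only when $D_k<\log U$, and $\mathbb E_k|v_{k+1}-v_k|\lesssim e^{-D_k}$. At large depth, $g_k$ and $g_{k+1}$ agree in sign with probability at least $1/2-o(1)$. Apart from a negligible event, we then have $Z_{k+2}-Z_{k+1}=-\log U+o(1)$.

For (C3), let $O=\{2<x<3,\ \alpha=1,\ Y=1\}$. The one-step law from $O$ dominates a fixed multiple of the law $\pi$ under which $x$ is uniform on $[-1/2,1/2]$, $\alpha=1$ and $Y=1$. From bounded $x$ with $\alpha=1$, two negative and then two positive observations of suitable sizes lead to $O$.

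For (C4), use $|x_{k+1}|\le(1-\mu\alpha_k)|x_k|+\alpha_k|\xi_k|$, which gives the first assertion. For the second, suppose $x_k\ge0$, the other case being symmetric. Require the next $j=O(\log\log n)$ noises to be increasing and to lie in $(0,1)$. This has probability at least $K^{-j}/j!=n^{-o(1)}$.

All these observations are positive, because $g_i>0$ implies $g_{i+1}\ge v_i-g_i+\xi_{i+1}=\xi_{i+1}-\xi_i>0$. So the step-size rises to one and stays there, and $|x|$ contracts into a fixed bounded set. From there $O$ is reached with probability bounded below.

For (C5), take $O(\log\log n)$ observations of alternating signs, each of modulus at most $(1-1/U)/4$. For (C6), take $E_k$ to be the whole space and $\mathfrak m$ to be counting measure on $\{0,\log U,2\log U,\dots\}\times\{-1,1\}$. □
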